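# Design criteria that accelerate gradient algorithms on quadratics from almost every starting point

Claude

*Autonomous unpublished manuscript*

**Summary.** An optimality criterion of experimental design generates a gradient algorithm whose step-length depends only on two moments of the current gradient. Some of these algorithms have been observed to converge almost as fast as Chebyshev iteration. We prove that suitable criteria do produce such acceleration, for strictly convex quadratics in every finite dimension and for almost every starting point. Let $m<M$ be the extreme eigenvalues and $\varrho=M/m$. An explicit minimax criterion with a scale parameter $\tau$ gives an asymptotic rate at most $\exp(-1.5/\sqrt\varrho)$ whenever $0<\tau\le m\varrho^{-2/3}/10$. Letting $\tau$ decrease along a fixed sequence removes all need for spectral information. If $m$ and $M$ are known, a criterion can be chosen for which the bound is arbitrarily close to the Chebyshev rate.

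## 1.1 Introduction

Since the work of Akaike (1959), gradient algorithms for the quadratic function

$$f(x)=\tfrac12(Ax,x)-(x,h)$$

have been studied as transformations of probability measures on the spectrum of $A$; see Pronzato *et al.* (2000, 2006). Here $A$ is a symmetric positive definite matrix with extreme eigenvalues $m<M$, and $\varrho=M/m$. The algorithms have the form

$$x_{k+1}=x_k-\gamma_kg_k,\qquad g_k=Ax_k-h,$$

and their asymptotic rate is

$$R=\limsup_{n\to\infty}\left(\|g_n\|^2/\|g_0\|^2\right)^{1/n}.$$

The two reference values are the worst rate of steepest descent and the Chebyshev rate,

$$R_{\max}=\left(\frac{\varrho-1}{\varrho+1}\right)^2\approx e^{-4/\varrho},\qquad R_{\min}=\left(\frac{\sqrt\varrho-1}{\sqrt\varrho+1}\right)^2\approx e^{-4/\sqrt\varrho}.$$

Haycroft *et al.* (2009) associated a gradient algorithm with an optimality criterion $\Phi$ for straight-line regression. Its step-length is

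$$\gamma=-2\,\frac{\partial\Phi}{\partial\mu_2}\Big/\frac{\partial\Phi}{\partial\mu_1},\qquad \mu_j=\frac{(A^jg,g)}{(g,g)}.\tag{1.1}$$

They showed that a non-degenerate optimum design is a fixed point of the renormalized algorithm, with rate $R_{\max}$. In their computations, however, several criteria gave chaotic trajectories with rates close to $R_{\min}$. Related observations are discussed by Raydan and Svaiter (2002), van den Doel and Ascher (2012) and Chehab *et al.* (2026).

The rate $R_{\min}$ is known to be attainable when the distribution of the step-lengths is imposed from outside. One can use Chebyshev nodes (Young, 1953), arcsine-distributed sequences combined with stored estimates of $m$ and $M$ (Pronzato and Zhigljavsky, 2011; Zhigljavsky *et al.*, 2013), or random steps (Kalousek, 2017; Altschuler and Parrilo, 2024). A rule (1.1) has no schedule, memory or randomness, so the long steps must come from its own dynamics. We know of no earlier proof that such a rule attains the Chebyshev order in arbitrary dimension.

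Our purpose is to give such a proof. The main example is the step-length

$$\gamma_k=\arg\min_{\gamma>0}\ \frac{\|g_k-\gamma Ag_k\|}{\big(1+(\tau\gamma)^{3/2}\big)^{2/3}}.\tag{1.2}$$

It is generated by the $E$-optimality criterion with the Euclidean norm replaced by a weighted $\ell_{3/2}$-norm. For every $A$ and Lebesgue-almost every $x_0$ we prove that

- $R\le\exp(-\tfrac13\varrho^{-3/4})$ if $0<\tau\le m$ (Theorem 2);
- $R\le\exp(-1.5/\sqrt\varrho)$ if $0<\tau\le m\varrho^{-2/3}/10$, however small $\tau$ is (Theorem 2);
- $R\le\exp(-1.8/\sqrt\varrho)$ if $\tau=1/\log(k+2)$ is used at iteration $k$ (Theorem 3).

For given $m$, $M$ and $0<\delta<1$ we also construct a fixed criterion with $R\le R_{\min}^{1-\delta}$ for almost every $x_0$, whatever the dimension and the intermediate eigenvalues (Theorem 4).

The proofs compare the Jacobian of the renormalized algorithm with a weighted count of preimages. Jacobians and numbers of preimages in log-ratio coordinates were used by Gu (2026a,b) to prove superlinear convergence of cyclic methods whose cycles are long relative to the dimension. The main new ingredient here is a system of weights on the preimages whose total is at most one in every dimension (Lemma 3).

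## 1.2 Renormalized algorithms for criteria of E-type

Let $m=\lambda_1<\dots<\lambda_d=M$ be the distinct eigenvalues of $A$. A gradient $g$ defines a design $p$, whose mass $p_i$ at $\lambda_i$ is the squared norm of the projection of $g/\|g\|$ on the corresponding eigenspace. Its moment matrix is

$$\mathbf M=\begin{pmatrix}1&\mu_1\\ \mu_1&\mu_2\end{pmatrix}.$$

We write $\mu=\mu_1$ and $\beta=1/\gamma$, and mark quantities at the next iteration by $+$. One iteration gives

$$p_i^+=\frac{(\lambda_i-\beta)^2}{w}\,p_i,\qquad w=\sum_ip_i(\lambda_i-\beta)^2,\qquad v:=\frac{\|g^+\|^2}{\|g\|^2}=\frac w{\beta^2}.\tag{1.3}$$

Unless stated otherwise, all masses $p_i$ are positive.

Call a function $a\in C^1(0,\infty)$ an *admissible shift* if

$$0\le-\beta a'(\beta)\le a(\beta)\qquad\text{for all }\beta>0.$$

Choose $W>0$ with $W'/W=1/(\beta+a(\beta))$, and define the *criterion of $E$-type*

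$$\Phi_a(\mathbf M)=\inf_{\beta>0}\frac{(-\beta,1)\,\mathbf M\,(-\beta,1)^T}{W(\beta)^2}.\tag{1.4}$$

It is an infimum of functions $\mathbf M\mapsto c^T\mathbf Mc$, and is therefore concave, homogeneous and non-decreasing in the Loewner order.

**Lemma 1.** *The infimum in (1.4) is attained only at the unique zero of*

$$F(\beta)=\sum_ip_i(\lambda_i-\beta)(\lambda_i+a(\beta))=w-(\beta+a(\beta))(\beta-\mu).\tag{1.5}$$

*This zero is a $C^1$ function of $(\mu_1,\mu_2)$ and satisfies $m<\mu<\beta\le\mu_2/\mu<M$. The step-length (1.1) generated by $\Phi_a$ is $1/\beta$.*

*Proof.* We have $F=\mu_2-\beta\mu-(\beta-\mu)a$, so that

$$Z:=-F'(\beta)=\mu+a+(\beta-\mu)a'=\mu(1-a')+(a+\beta a')\ge\mu.\tag{1.6}$$

Also $F(\mu)>0\ge F(\mu_2/\mu)$. The derivative of $w/W^2$ is $-2F/[(\beta+a)W^2]$. This proves the assertions about the minimizer, its smoothness following from the implicit function theorem. Finally, $\partial\Phi_a/\partial\mu_2=W^{-2}$ and $\partial\Phi_a/\partial\mu_1=-2\beta W^{-2}$ at the minimizer. ∎

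From now on $\beta$ denotes this zero, and $a,a'$ are evaluated at it. By (1.5), $\gamma=(\mu+a)/(\mu_2+a\mu)$, and hence

$$\frac{\mu_1}{\mu_2}\le\gamma\le\Big(1+\frac am\Big)\frac{\mu_1}{\mu_2}.\tag{1.7}$$

A small shift thus gives a small perturbation of the minimum residues algorithm. Since $\gamma<1/\mu_1$, the value of $f$ decreases at every iteration.

Table 1.1 lists some examples. Constant shifts give the harmonic Rayleigh quotients of Ferrandi *et al.* (2023). The last row with $\tau=1$ gives the homogeneous Rayleigh quotient of Ferrandi and Hochstenbach (2024).

**Table 1.1.** Some admissible shifts

| $a(\beta)$ | $W(\beta)$ | Algorithm |
|---|---|---|
| $0$ | $\beta$ | minimum residues |
| $\tau$ | $\beta+\tau$ | tends to steepest descent as $\tau\to\infty$ |
| $\tau^{3/2}\beta^{-1/2}$ | $(\beta^{3/2}+\tau^{3/2})^{2/3}$ | the rule (1.2) |
| $\tau^2/\beta$ | $(\beta^2+\tau^2)^{1/2}$ | $E$-optimality when $\tau=1$ |

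Put $Q(z)=(z-m)(M-z)$, and attach to the design $p$ the *weight*

$$q=q(p)=\frac{w\,(\mu^++a)}{Q(\beta)\,(\mu+a)}.\tag{1.8}$$

In the next lemma a hat denotes addition of $a$; for example, $\hat m=m+a$.

**Lemma 2.** *We have $0<q\le1$. Moreover, there is $\theta\in[0,(1-q)/\hat m]$ such that*

$$\frac{\hat m\hat M}{\hat\mu}=\hat m+\hat M-\hat\beta-\theta Q(\beta),\qquad q\,\frac{\hat m\hat M}{\hat\mu^+}=\hat\beta-\theta\hat\beta^2.\tag{1.9}$$

*Proof.* The design $\tilde p_i=p_i\hat\lambda_i/\hat\mu$ has mean $\beta$ by (1.5), and variance $w\hat\mu^+/\hat\mu=qQ(\beta)$ by (1.3). Therefore

$$0\le\sum_i\tilde p_iQ(\lambda_i)=(1-q)Q(\beta).$$

It follows that $0<q\le1$ and that $\theta=Q(\beta)^{-1}\sum_i\tilde p_iQ(\lambda_i)/\hat\lambda_i$ lies in the stated interval. Averaging the identity

$$Q(\lambda)/\hat\lambda=\hat m+\hat M-\hat\lambda-\hat m\hat M/\hat\lambda$$

with respect to $\tilde p$ gives the first formula. By (1.5),

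$$qQ(\beta)/\hat\mu^+=w/\hat\mu=\hat\beta(\hat\beta/\hat\mu-1).$$

Multiply by $\hat m\hat M$ and substitute the first formula. The right-hand side becomes $\hat\beta Q(\beta)(1-\theta\hat\beta)$, which proves the second. ∎

## 1.3 The designs which precede a given design

Let $T:p\mapsto p^+$ be the map (1.3) for an admissible shift. A design can have $d-1$ preimages under $T$, but their total weight does not grow with $d$.

**Lemma 3.** *For every design $p^+$ with positive masses,*

$$\sum_{p:\,Tp=p^+}q(p)\le1.$$

*Proof.* For a constant $\alpha\ge0$ define

$$G(z)=\sum_i\frac{p_i^+}{\lambda_i-z},\qquad H_\alpha(z)=\sum_ip_i^+\frac{\lambda_i+\alpha}{\lambda_i-z}=1+(z+\alpha)G(z).$$

The function $H_\alpha$ increases from $-\infty$ to $+\infty$ on each interval $(\lambda_j,\lambda_{j+1})$, and its numerator has degree $d-1$. Its zeros are therefore $z_j(\alpha)\in(\lambda_j,\lambda_{j+1})$, $1\le j\le d-1$. They are simple and depend smoothly on $\alpha$. Introduce the positive numbers

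$$q_j(\alpha)=\frac{\mu^++\alpha}{Q(z_j)H_\alpha'(z_j)},\qquad\sigma_j(\alpha)=\frac1{(z_j+\alpha)H_\alpha'(z_j)}.$$

Since $G(z_j)=-1/(z_j+\alpha)$, implicit differentiation gives $dz_j/d\alpha=\sigma_j>0$.

Suppose that $Tp=p^+$, and let $\alpha=a(\beta)$. Then $p_i=wp_i^+/(\lambda_i-\beta)^2$, so $p$ is determined by $\beta$. Equation $F(\beta)=0$ becomes $H_\alpha(\beta)=0$, and $wH_\alpha'(\beta)=\mu+\alpha$. Thus $\beta=z_j(\alpha)$ and $q(p)=q_j(\alpha)$ for some $j$.

The function $\beta\mapsto\beta-z_j(a(\beta))$ is strictly increasing and changes sign on $[\lambda_j,\lambda_{j+1}]$. Let $\alpha_j$ be the value of $a$ at its zero. Then $\alpha_1\ge\dots\ge\alpha_{d-1}$, and it suffices to prove that $\sum_jq_j(\alpha_j)\le1$.

We use the two partial fraction expansions

$$Y(z):=-\frac{\mu^++\alpha}{Q(z)H_\alpha(z)}=\sum_j\frac{q_j}{z_j-z},\qquad\frac{G(z)}{H_\alpha(z)}=\frac1{\mu^++\alpha}+\sum_j\frac{\sigma_j}{z_j-z}.$$

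In the first, the zeros of $Q$ are cancelled by the poles of $H_\alpha$ at $m$ and $M$. In the second, the poles of $G$ and $H_\alpha$ cancel. As $Y(z)\sim-1/z$ at infinity, $\sum_jq_j(\alpha)=1$ for every $\alpha$.

Differentiation with respect to $\alpha$ gives

$$\frac{\partial Y}{\partial\alpha}=Y\Big(\frac1{\mu^++\alpha}-\frac G{H_\alpha}\Big)=-\sum_{i,l}\frac{q_i\sigma_l}{(z_i-z)(z_l-z)}.$$

Comparing the coefficients of $1/(z_i-z)$, we obtain

$$\frac{dq_i}{d\alpha}=-\sum_{l\ne i}\frac{q_i\sigma_l+q_l\sigma_i}{z_l-z_i}.$$

The summands are antisymmetric in $(i,l)$. Hence the partial sums $S_j=q_1+\dots+q_j$ satisfy

$$\frac{dS_j}{d\alpha}=-\sum_{i\le j<l}\frac{q_i\sigma_l+q_l\sigma_i}{z_l-z_i}\le0.$$

Since $S_{d-1}=1$ and $\alpha_j\ge\alpha_{j+1}$,

$$\sum_{j=1}^{d-1}q_j(\alpha_j)=1+\sum_{j=1}^{d-2}\big[S_j(\alpha_j)-S_j(\alpha_{j+1})\big]\le1.\qquad∎$$

## 1.4 Volume expansion constrains almost every trajectory

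We identify a design with the point $y\in\mathbb R^{d-1}$ given by $y_i=\log(p_i/p_d)$. Let $\Delta=\min_i|\beta-\lambda_i|$. On the open set $\{\Delta>0\}$ the map $T$ is

$$y_i^+=y_i+2\log|\lambda_i-\beta|-2\log|\lambda_d-\beta|.\tag{1.10}$$

**Lemma 4.** *The absolute value of the Jacobian determinant of (1.10) is*

$$J=\frac{\mu+a-(\beta-\mu)a'}{\mu+a+(\beta-\mu)a'}\ge1.\tag{1.11}$$

*Proof.* Put $e_i=p_i(\lambda_i-\beta)(\lambda_i+a)/Z$ for $1\le i\le d$. By (1.5) and (1.6), $\sum_{i\le d}e_i=0$ and $\partial\beta/\partial y_i=e_i$ for $i<d$. The Jacobian matrix is a rank-one perturbation of the identity, with determinant

$$1-2\sum_{i<d}e_i\Big(\frac1{\lambda_i-\beta}-\frac1{\lambda_d-\beta}\Big)=1-2\sum_{i\le d}\frac{e_i}{\lambda_i-\beta}=1-\frac{2(\mu+a)}Z=-J.$$

The inequality follows from $a'\le0$ and $\beta>\mu$. ∎

Two more quantities are needed:

$$P=\frac m\mu\sqrt{p_1p_d}\le1,\qquad L=\log\frac{1+a/\mu}{1+a/\mu^+}\le\frac am.$$

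Formulae (1.3) and (1.8) give

$$qP^+=Pe^{-L}.\tag{1.12}$$

We write $\langle\cdot\rangle$ for the average over the iterations $k=0,\dots,n-1$. Put $r_n=\langle-\log v\rangle$, so that $R=\exp(-\liminf r_n)$.

**Theorem 1.** *Let $a^{(0)},a^{(1)},\dots$ be a fixed sequence of admissible shifts with $\sup_ka^{(k)}(m)<\infty$, and let iteration $k$ use the shift $a^{(k)}$. For almost every $x_0$, all masses remain positive and*

$$\langle L-\log J\rangle\ge-O(n^{-1}\log n),\tag{1.13}$$

$$\langle1-q\rangle\le\langle a\rangle/m+O(1/n),\tag{1.14}$$

$$r_n\ge-2\langle\log(1-m/\beta)\rangle-2\langle a\rangle/m-O(1/n).\tag{1.15}$$

*The implied constants may depend on $A$, $x_0$ and the shifts.*

*Proof.* The squared norms of the spectral projections of $g_0$ have a joint density whenever $x_0$ has a density. It is therefore enough to consider almost every initial $y\in\mathbb R^{d-1}$. In this proof the subscripts $k$ and $n$ refer to iterations. Define

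$$N(y)=1+\sum_{i<d}|y_i|,\qquad V_n(y)=N(y)^{-d}\big(1+P(y)\Delta_n(y)^{-1/4}\big),$$

where $\Delta_n$ is computed with the shift $a^{(n)}$. We first show that

$$\sup_n\int_{\mathbb R^{d-1}}V_n(y)\,dy<\infty.\tag{1.16}$$

The function $N^{-d}$ is integrable. To treat the other term, fix $y_2,\dots,y_{d-1}$ and replace $y_1$ by $t=p_1$. Then $dy_1=dt/[t(1-t)]$ and $P\le\sqrt{t(1-t)}$.

By (1.6), $|F'|$ is bounded on $[m,M]$ uniformly in the design and in $n$. Hence $|\beta-\lambda_i|\ge c|F(\lambda_i)|$ with a uniform $c>0$. Now $F(\lambda_i)$ is an affine function of $t$. Its absolute value is at least $m(\lambda_2-\lambda_1)$ at $t=1$ if $i>1$, and at $t=0$ if $i=1$. Consequently $\int_0^1|F(\lambda_i)|^{-3/4}dt$ is uniformly bounded, and Hölder's inequality gives

$$\int P|\beta-\lambda_i|^{-1/4}dy_1\le c^{-1/4}\Big(\int_0^1|F(\lambda_i)|^{-3/4}dt\Big)^{1/3}\Big(\int_0^1[t(1-t)]^{-3/4}dt\Big)^{2/3}\le C.$$

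Since $N^{-d}\le(1+\sum_{2\le i<d}|y_i|)^{-d}$, summing over $i$ and integrating over the remaining coordinates proves (1.16).

The same argument shows that each set $\{\Delta_n=0\}$ is null. Outside it the corresponding map (1.10) is a local diffeomorphism, so preimages of null sets are null. Thus almost every trajectory $y^{(0)},y^{(1)},\dots$ is defined for all time, with positive masses.

By the change of variables formula and Lemma 3, for every measurable $V\ge0$,

$$\int J(y)q(y)V(Ty)\,dy=\int V(y^+)\sum_{Ty=y^+}q(y)\,dy^+\le\int V.$$

Put $\Pi_n=\prod_{k<n}J_kq_k$. Applying this inequality $n$ times gives

$$\int\Pi_nV_n(y^{(n)})\,dy^{(0)}\le\int V_n.$$

By (1.16), the series $\sum_{n\ge1}n^{-2}\Pi_nV_n(y^{(n)})$ converges almost everywhere. Along almost every trajectory we therefore have

$$\Pi_n\big(1+P_n\Delta_n^{-1/4}\big)\le Cn^2N_n^d,\qquad n\ge1.\tag{1.17}$$

It remains to bound $N_n$. By (1.12) and $J\ge1$, we have $\Pi_nP_n\ge e^{-Cn}$. Hence (1.17) gives $\log(1/\Delta_n)\le C(n+\log N_n)$. By (1.10),

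$$N_{n+1}\le N_n+2d\log\frac{M-m}{\Delta_n}\le N_n+C\big(n+\sqrt{N_n}\big).$$

Induction gives $N_n\le Kn^2$ for any $K\ge N_1$ with $C(1+\sqrt K)\le2K$. Returning to (1.17), we obtain $\log\Pi_n\le O(\log n)$.

Finally, (1.12) gives

$$0\le\sum_{k<n}(1-q_k)\le-\sum_{k<n}\log q_k=\sum_{k<n}L_k+\log(P_n/P_0).\tag{1.18}$$

Since $P_n\le1$, this and the bound on $\log\Pi_n$ prove (1.13) and (1.14). It also follows from (1.18) that

$$\log p_1^{(n)}\ge2\log P_n\ge2\log P_0-2n\langle a\rangle/m.$$

Together with $p_1^{(n)}\|g_n\|^2=p_1^{(0)}\|g_0\|^2\prod_{k<n}(1-m/\beta_k)^2$, this proves (1.15). ∎

## 1.5 The $\ell_{3/2}$-algorithm

For $a(\beta)=\tau^{3/2}\beta^{-1/2}$ the criterion (1.4) is

$$\Phi(\mathbf M)=\min\big\{c^T\mathbf Mc:\ |c_0|^{3/2}+|\tau c_1|^{3/2}=1\big\}.$$

By duality, $1/\Phi$ is the largest variance $c^T\mathbf M^{-1}c$ over a weighted $\ell_3$-ball. For minimax design criteria of this kind see Dette *et al.* (1995). The step-length is (1.2), and (1.5) is a cubic equation for $\sqrt\beta$. An iteration needs one multiplication by $A$.

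**Theorem 2.** *Let the step-length be (1.2) with a fixed $\tau>0$. For almost every $x_0$ the following statements hold:*

*(i) if $\tau\le m$, then $R\le\exp(-\frac13\varrho^{-3/4})$;*

*(ii) if $\tau\le m\varrho^{-2/3}/10$, then $R\le\exp(-1.5/\sqrt\varrho)$.*

*Proof.* Put $\varepsilon=(\tau/m)^{3/2}\le1$ and $u=m/\beta\in(1/\varrho,1)$. Then $a=\varepsilon m\sqrt u$. The quantities $s=a/\mu$ and $t=a/\beta$ satisfy

$$\varepsilon u^{3/2}=t\le s\le\varepsilon\sqrt u.$$

Since $a'=-a/(2\beta)$, formula (1.11) becomes $J=(2+3s-t)/(2+s+t)$. Hence

$$\frac{1+s}J=1+\frac{(2+s)t+s^2}{2+3s-t}\le1+t+\frac{s^2}2,$$

and (1.13) gives

$$\langle\log(1+a/\mu^+)\rangle\le\varepsilon\langle u^{3/2}\rangle+\tfrac12\varepsilon^2\langle u\rangle+o(1).$$

By concavity and the inequality $\log(1+z)\ge z/(1+z/2)$ for $z\ge0$,

$$\log\Big(1+\frac a{\mu^+}\Big)\ge\frac m{\mu^+}\log\Big(1+\frac\varepsilon{\sqrt\varrho}\Big)\ge\frac m{\mu^+}\,\frac\varepsilon{(1+\varepsilon/2)\sqrt\varrho}.$$

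As $\langle m/\mu^+\rangle=\langle m/\mu\rangle+O(1/n)$, we arrive at

$$\frac{\langle m/\mu\rangle}{(1+\varepsilon/2)\sqrt\varrho}\le\langle u^{3/2}\rangle+\frac\varepsilon2\langle u\rangle+o(1).\tag{1.19}$$

Consider (i), and let $\omega=\mu/\beta\in(u,1)$. By (1.3) and (1.5), $v=(1-\omega)(1+t)$. Also $t\le\omega^{3/2}\le(\omega+\omega^2)/2$. Therefore

$$-\log v\ge\omega+\omega^2/2-t\ge\omega/2.$$

It follows that $\langle u\rangle\le2r_n$ and $\langle\mu\rangle\le2Mr_n$. Jensen's inequality then gives $\langle m/\mu\rangle\ge1/(2\varrho r_n)$. Now (1.19) implies

$$\frac1{3\varrho^{3/2}r_n}\le3r_n+o(1),$$

which proves (i).

For (ii), the assumption gives $\varrho\varepsilon<1/30$. Add the two identities (1.9), and use $q\le1$ and

$$Q(\beta)+\hat\beta^2=(\hat m+\hat M)\hat\beta-\hat m\hat M\le\hat M^2.$$

After division by $\hat M$, we obtain

$$\frac{\hat m}{\hat\mu}+\frac{\hat m}{\hat\mu^+}\ge1-\theta\hat M\ge1-\varrho(1-q).$$

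Since $a\le\varepsilon m$, averaging and using (1.14) gives

$$\langle m/\mu\rangle\ge\frac{1-\varrho\varepsilon}{2(1+\varepsilon)}-o(1).$$

Substitution in (1.19) yields

$$\liminf\,\langle u^{3/2}\rangle\ge\frac{1-\varrho\varepsilon}{2(1+\varepsilon)(1+\varepsilon/2)\sqrt\varrho}-\frac\varepsilon2\ge\frac{1-3.5\varrho\varepsilon}{2\sqrt\varrho}.$$

On $(0,1)$ we have $\sqrt u\,(2-u)\le\frac43\sqrt{2/3}<10/9$, and hence

$$-\log(1-u)\ge\frac{2u}{2-u}\ge1.8\,u^{3/2}.\tag{1.20}$$

By (1.15),

$$\liminf r_n\ge\frac{1.8(1-3.5\varrho\varepsilon)}{\sqrt\varrho}-2\varepsilon\ge\frac{1.8-8.3\varrho\varepsilon}{\sqrt\varrho}>\frac{1.5}{\sqrt\varrho}.\qquad∎$$

Any positive lower bound for $m$ and any upper bound for $M$ suffice to choose $\tau$ in (ii). The resulting guarantee involves the true condition number, however crude those bounds are.

The exceptional set cannot be removed. For any fixed admissible shift, the design on $\{m,M\}$ with $\beta=(m+M)/2$ is a fixed point with rate $R_{\max}$. It is the optimum design (Haycroft *et al.*, 2009, Sect. 1.5).

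## 1.6 Small shifts and an algorithm without parameters

For small shifts, Theorem 1 becomes a linear constraint on the empirical distribution of the $\beta_k$. The constraint involves the operator

$$\mathcal Db=Q'b+2Qb'.$$

**Lemma 5.** *Let $b$ be an admissible shift and let $a^{(k)}=\eta_kb$. Assume that either $\eta_k$ is a constant in $(0,1]$ or $\eta_k=(\log(k+2))^{-3/2}$, and put $\eta_\infty=\lim\eta_k$. For almost every $x_0$,*

$$\liminf\,\langle\mathcal Db(\beta)\rangle\ge-C\eta_\infty,\qquad\limsup|\langle Q'(\beta)\rangle|\le C\eta_\infty,$$

*where $C$ depends only on $m$, $M$ and $b$.*

*Proof.* Consider one iteration, and put $\zeta=\eta+1-q$. In the following expansions the implied constants depend only on $m$, $M$ and $b$. Lemma 2 gives

$$mM/\mu=m+M-\beta+O(\zeta),\qquad mM/\mu^+=\beta+O(\zeta).$$

Therefore

$$mM\Big(\frac1\mu-\frac1{\mu^+}\Big)=Q'(\beta)+O(\zeta),\qquad mM\Big(\frac\beta\mu-1\Big)=Q(\beta)+O(\zeta).\tag{1.21}$$

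By (1.14), $\limsup\langle\zeta\rangle\le C\eta_\infty$. The left-hand side of the first formula in (1.21) telescopes, which proves the second assertion.

From the definition of $L$ and from (1.11),

$$L=\eta b(\beta)\Big(\frac1\mu-\frac1{\mu^+}\Big)+O(\eta^2),\qquad\log J=-2\eta b'(\beta)\Big(\frac\beta\mu-1\Big)+O(\eta^2).$$

Thus the quantity

$$\psi:=mM(L-\log J)/\eta=\mathcal Db(\beta)+O(\zeta)$$

is bounded. In both cases of the lemma, $\sum_{k<n}|\eta_k-\eta_n|=o(n\eta_n)$ and $\log n=o(n\eta_n)$. Dividing (1.13) by $\eta_n$ therefore gives $\liminf\langle\psi\rangle\ge0$. The first assertion follows. ∎

**Theorem 3.** *Let iteration $k$ use the step-length (1.2) with $\tau=1/\log(k+2)$. For every $A$ and almost every $x_0$,*

$$R\le\exp(-1.8/\sqrt\varrho).$$

*Proof.* Apply Lemma 5 with $b(\beta)=\beta^{-1/2}$ and $\eta_\infty=0$. The second assertion gives $\langle\beta\rangle\to(m+M)/2$. With $u=m/\beta$,

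$$\mathcal Db(\beta)=mM\beta^{-3/2}-\beta^{1/2}\le\frac M{\sqrt m}\,u^{3/2}-\frac\beta{\sqrt M}.$$

The first assertion now gives $\liminf\langle u^{3/2}\rangle\ge1/(2\sqrt\varrho)$. Since $\langle a\rangle\to0$, the theorem follows from (1.15) and (1.20). ∎

## 1.7 Constructing criteria whose rate bound approaches $R_{\min}$

Since $\mathcal Db=2\sqrt Q\,(\sqrt Q\,b)'$, every function $\mathcal Db$ has mean zero under the arcsine density $1/(\pi\sqrt Q)$ on $[m,M]$. This suggests choosing $b$ so that $\mathcal Db$ approximates $-\log(1-m/\beta)$ minus its arcsine mean. Such a function $b$ turns out to be decreasing, as our method requires.

**Theorem 4.** *Let $0<m<M$ and $0<\delta<1$. There is a criterion of $E$-type, depending only on $m$, $M$ and $\delta$, with the following properties for every matrix $A$, of any order, whose extreme eigenvalues are $m$ and $M$:*

- *its step-length (1.1) lies between $\mu_1/\mu_2$ and $(1+\delta)\mu_1/\mu_2$;*
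- *for almost every $x_0$, the asymptotic rate satisfies $R\le R_{\min}^{1-\delta}$.*

*Proof.* For $t<m$ put $\kappa(t)=\sqrt{-Q(t)}$. We have

$$\int_0^m\frac{ds}{\kappa(s)}=\log\frac{\sqrt M+\sqrt m}{\sqrt M-\sqrt m}=-\frac12\log R_{\min}.$$

Choose $m'\in(0,m)$ such that $I=\int_0^{m'}ds/\kappa(s)$ satisfies $2I>-(1-\delta)\log R_{\min}$. For $\beta\ge m$ define

$$b_0(\beta)=\int_0^{m'}\frac{ds}{\kappa(s)}\int_{-\infty}^s\frac{dt}{2\kappa(t)(\beta-t)}.$$

This function is smooth, positive and decreasing, and $\beta|b_0'(\beta)|\le mb_0(m)/(m-m')$. Extend it to $(0,m)$ by its tangent at $m$. Then $b=b_0+K$ is an admissible shift for a sufficiently large constant $K$.

With $\mathcal D$ acting on the variable $\beta$, expansion of $Q$ about $t$ gives

$$\mathcal D\frac1{\beta-t}=-\frac{Q'(t)}{\beta-t}-\frac{2Q(t)}{(\beta-t)^2}=2\kappa(t)\,\frac\partial{\partial t}\,\frac{\kappa(t)}{\beta-t}.$$

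Also $\kappa(t)/(\beta-t)\to1$ as $t\to-\infty$. Consequently, on $[m,M]$,

$$\mathcal Db(\beta)=\int_0^{m'}\Big(\frac1{\beta-s}-\frac1{\kappa(s)}\Big)ds+KQ'(\beta)=-\log\Big(1-\frac{m'}\beta\Big)-I+KQ'(\beta).$$

Use the criterion $\Phi_{\eta b}$ with a constant $\eta\in(0,1]$. Since $m'<m$, the two assertions of Lemma 5 give

$$\liminf\,\langle-\log(1-m/\beta)\rangle\ge I-C_1\eta$$

for almost every $x_0$. By (1.15), $\liminf r_n\ge2I-C_2\eta$. The constants $C_1$ and $C_2$ depend only on $m$, $M$ and $b$. It remains to choose $\eta$ so small that

$$2I-C_2\eta\ge-(1-\delta)\log R_{\min}\qquad\text{and}\qquad\eta b(m)\le\delta m.$$

The first inequality gives the rate. The second gives the bound on the step-length, by (1.7). ∎

## 1.8 Comparisons and limitations

The minimum residues algorithm has the two-point attractors of steepest descent and the same slow asymptotic behaviour (Pronzato *et al.*, 2006). By (1.7), Theorems 2 and 4 show that an arbitrarily small relative change of its step-length, depending only on $\mu_1$ and $\mu_2$, suffices to obtain the Chebyshev order. Haycroft *et al.* (2009) observed a similar effect numerically for small perturbations of steepest descent.

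The algorithms in those experiments, including relaxed steepest descent and the $\alpha$-root and $A$-optimality algorithms, are not generated by admissible shifts. Our theorems do not cover them. We also prove no lower bound on $R$, and we do not know whether the exponent $3/4$ in Theorem 2(i) can be replaced by $1/2$.

All the results are asymptotic and assume exact arithmetic. The bounds on $R$ do not depend on the dimension, but the error term in (1.13) does, and the proofs divide that term by the size of the shift. The transient before these rates appear may therefore be long when $d$ is large or $\tau$ is small.
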